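\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cd}[1]{\lvert #1\rvert_{\circ}}
\newcommand{\Ls}[1]{L^\star_{\alpha,#1}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\cgap}{c_{\mathrm{gap}}}

\title{\textbf{A Short Proof of the Phase Recovery Bound\\ for Generalized Spectral Seriation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

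\begin{abstract}
When noisy observations are scattered around a closed curve, their positions along it, or \emph{phases}, can be estimated from two eigenvectors of a graph Laplacian. Wu, Wang and Lv bounded the error of this estimator for the extra-normalized generalized Laplacian, using pointwise convergence to the Laplace--Beltrami operator and an assumed eigengap. We give a short elementary proof that uses neither. Once the phases are sorted, the expected affinity matrix is entrywise close to a circulant Gaussian matrix. This makes the resolvents of the two Laplacians close, and one application of the Davis--Kahan theorem bounds the phase error. The only probabilistic input is a binomial tail bound. The argument also shows that the eigengap assumption holds automatically, and it reduces two terms of the bound by a factor equal to the squared effective bandwidth.
\end{abstract}

\noindent\textit{Keywords:} phase recovery; spectral seriation; graph Laplacians; circulant matrices; resolvents.

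\section{Introduction}\label{sec:intro}

Photographs of a rotating object and expression profiles of dividing cells are high-dimensional, yet each is governed by one periodic variable. A standard model for such data is $Z_i=X(t_i)+e_i$, where $X$ is a closed curve, $t_i$ is an unknown phase and $e_i$ is noise. Spectral seriation builds a Gaussian affinity matrix $S$ from the observations, embeds them in the plane by the second and third eigenvectors of a graph Laplacian, and estimates $t_i$ by the polar angle of the $i$th point.

Wu, Wang and Lv~\cite{WWL} studied this method when $S$ is first reweighted by a power of its degrees. Their main theorem bounds the phase error by a bias term, a sampling term, a term due to the diagonal of $H=\mathbb{E}[S\mid t]$, and the distance between the Laplacians of $S$ and $H$ divided by an eigengap. The proof starts from the pointwise bias and variance theorems of Singer and Wu~\cite{SW}, which make the sampled sine and cosine approximate eigenvectors. These vectors are then reweighted, projected and orthonormalized, an assumed eigengap places them near the right eigenspace, and two perturbation arguments account for the diagonal and the noise. This takes six lemmas and two propositions.

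For equally spaced points on a circle none of this is needed: the affinity matrix is circulant, and sine and cosine are exact eigenvectors. It is therefore natural to ask: \textit{can the general case be deduced directly from the equally spaced one?}

The obstacle is that the relevant eigenvalues and gaps are of order $\tau$, the squared effective bandwidth. Comparing the two Laplacians in operator norm would divide every error by $\tau$. We compare the resolvents $\tau(L+\tau I)^{-1}$ instead. They have the same eigenvectors as the Laplacians, their leading gaps are of order one, and a relative error $\eps$ in the edge weights changes them by only $O(\eps)$.

\subsection{Our contributions}

First, we give a short proof of \cite[Theorem 1]{WWL}. Random sampling, curvature, degree reweighting and the diagonal of $H$ are all absorbed into one comparison of quadratic forms. There is no continuum operator, no bias expansion and no concentration inequality for kernel sums. Apart from linear algebra, we quote three standard facts: Bernstein's inequality for a binomial variable, Poisson summation for a Gaussian, and the Davis--Kahan theorem. Each is used once.

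Second, the proof needs fewer hypotheses. The eigengap is computed rather than assumed, the curve need only be $C^2$, and no relation between the sample size and the bandwidth is imposed.

Third, the bound is sharper: its sampling and diagonal terms are smaller than those of \cite{WWL} by a factor $\tau$.

\subsection{Related works}

Ordering by Laplacian eigenvectors goes back to Atkins, Boman and Hendrickson~\cite{ABH}. The polar angle of two eigenvectors was used in tomography by Coifman et al.~\cite{CSSS} and analyzed for noisy trajectories by Khoo et al.~\cite{KTWW}. The degree reweighting comes from diffusion maps~\cite{CL}. Circulant matrices have served as reference models in seriation before: Recanati, Kerdreux and d'Aspremont~\cite{RKA} study their perturbations, and Giraud, Issartel and Verzelen~\cite[Appendix D.4]{GIV} approximate an affinity matrix by a circulant one and apply the Davis--Kahan theorem. We use the same kind of reference. Passing to resolvents is what lets it handle a shrinking bandwidth and a general curve.

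A second line of work proves spectral convergence of graph Laplacians on general manifolds. Burago, Ivanov and Kurylev~\cite{BIK} and Garc\'ia Trillos et al.~\cite{GGHS} compare discrete and continuum Dirichlet forms by transporting mass to the sample; our matching by rank is a one-dimensional relative of this idea. Calder and Garc\'ia Trillos~\cite{CG} and Cheng and Wu~\cite{CW} combine such variational estimates with pointwise consistency. Garc\'ia Trillos, Li and Venkatraman~\cite{GLV} obtain the rate $n^{-2/(d+4)}$, up to logarithms, for unnormalized Laplacians with compactly supported kernels in dimension $d$. These results cover far more general geometry than ours and need correspondingly more machinery.

Finally, it is classical that relatively close quadratic forms have close resolvents~\cite[Chapter VI]{Kato}. Related bounds appear in relative perturbation theory for matrices~\cite{BD} and in graph approximations of fractals~\cite{PS}. For Laplacians on point clouds, Wahl~\cite{Wahl} and Divol~\cite{Divol} use relative perturbation bounds, and Ageev and Aizenbud~\cite{AA} bracket quadratic forms by kernels of different widths. What we add is the observation that this principle, combined with a circulant reference, yields the whole theorem of \cite{WWL}.

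\section{Problem setup and spectral seriation}\label{sec:setup}

We observe $Z_i=X(t_i)+e_i\in\reals^p$ for $i\in[n]$, with $n\ge4$. The curve $X$ is simple and closed, with unit speed and length $2\pi$. The phases are uniform and $e_i\sim N(0,\sigma^2I_p)$. For a bandwidth $h>0$, the affinities are
\[
S_{ij}=\varphi_{h^2}(\|Z_i-Z_j\|),\qquad\text{where }\ \varphi_\nu(u)=(2\pi\nu)^{-1/2}e^{-u^2/2\nu}.
\]
For a symmetric matrix $A$ with positive entries, put $D_A=\mathrm{diag}(A\one)$ and $\Delta(A)=D_A-A$, so that
\begin{equation}\label{eq:form}
v^\top\Delta(A)v=\sum_{i<j}A_{ij}(v_i-v_j)^2 .
\end{equation}
Given $\alpha\in[0,1]$, the extra-normalized generalized Laplacian of $A$ is
\begin{equation}\label{eq:L}
\Ls{A}=I-D_B^{-1/2}BD_B^{-1/2}=D_B^{-1/2}\Delta(B)D_B^{-1/2},\qquad\text{where }\ B=D_A^{-\alpha}AD_A^{-\alpha}.
\end{equation}
It is positive semidefinite, and it does not change when $A$ is multiplied by a positive scalar.

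Let the columns of $F\in\reals^{n\times2}$ be orthonormal eigenvectors of $\Ls{S}$ for its second and third smallest eigenvalues. The estimate $\hat t_i$ is the polar angle of the $i$th row of $F$, chosen arbitrarily if that row vanishes. Writing $\cd{u}$ for the distance from $u$ to $2\pi\ints$, we measure the error up to rotation and reflection by
\[
\Err(\hat t,t)=\min_{r\in\{-1,1\},\ \theta\in[0,2\pi]}\Big(\frac1n\sum_{i=1}^n\cd{\hat t_i-rt_i-\theta}^2\Big)^{1/2}.
\]

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Definitions}

Let $\tau=h^2+2\sigma^2$ and $\rho=\tau^{p/2}h^{-p}-1$. Integrating over $e_i-e_j\sim N(0,2\sigma^2I_p)$ shows that $H=\mathbb{E}[S\mid t]$ is a positive multiple of
\begin{equation}\label{eq:H}
K+\frac{\sqrt{2\pi}\,\rho}{n\sqrt\tau}\,I,\qquad\text{where }\ K_{ij}=\frac{2\pi}{n}\,\varphi_\tau\big(\|X(t_i)-X(t_j)\|\big).
\end{equation}
Up to a scalar, $K$ is the reference kernel of \cite{WWL}. Our two small parameters are
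\[
\delta=\frac{\sqrt{\log n}}{n^{1/2}\tau^{1/4}},\qquad \eps=\tau+\delta+\frac{\rho}{n\tau^{1/2}}.
\]

\begin{definition}\label{def:grid}
Let $s_i=\frac{2\pi}{n}\,\#\{j:t_j\le t_i\}$ be the point of the regular grid that has the same rank as $t_i$. The \emph{grid kernel} of variance $\nu$ is
\[
(G_\nu)_{ij}=\frac{2\pi}{n}\,\varphi_\nu\big(\cd{s_i-s_j}\big).
\]
For a positive semidefinite matrix $L$, let $R(L)=\tau(L+\tau I)^{-1}$. Put $R_0=R(\Delta(G_\tau))$.
\end{definition}

The phases are almost surely distinct, so $G_\nu$ is circulant after sorting. Note that $\|R(L)\|_2\le1$, and that the $k$th smallest eigenvalue of $L$ corresponds to the $k$th largest of $R(L)$, with the same eigenvectors.

\subsection{Main results}

Appendix~\ref{app:assump} records the model as Assumption~\ref{as:model}, and the additional eigengap and bandwidth conditions of \cite{WWL} as Assumption~\ref{as:gap}. The positive constants $b,c,C,\eps_0$, and those implied by $O(\cdot)$, depend only on the curve, through the constant $\Lambda$ in \eqref{eq:chord}. The first result compares the expected Laplacian with that of the grid.

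\begin{proposition}[Resolvent comparison]\label{prop:res}
Suppose that Assumption~\ref{as:model} holds, $\alpha\in[0,1]$ and $\eps\le\eps_0$. With probability at least $1-n^{-2}$,
\[
\|R(\Ls{A})-R_0\|_2\le C\eps\qquad\text{for both }A=H\text{ and }A=K.
\]
\end{proposition}

The four largest eigenvalues of $R_0$ are close to $1,\frac23,\frac23,\frac13$, and the middle two belong to $(\cos s_i)_i$ and $(\sin s_i)_i$. This leads to the error bound.

\begin{theorem}[Phase error bound]\label{thm:main}
Suppose that Assumption~\ref{as:model} holds and $\alpha\in[0,1]$. With probability at least $1-n^{-2}$, for every $U_S\ge\|\Ls{S}-\Ls{H}\|_2$,
\begin{equation}\label{eq:main}
\Err(\hat t,t)\le C\left[\tau+\frac{\sqrt{\log n}}{n^{1/2}\tau^{1/4}}+\frac{\rho}{n\tau^{1/2}}+\frac{U_S}{\tau}\right].
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 1 of \cite{WWL}]\label{cor:WWL}
Suppose that Assumptions~\ref{as:model} and~\ref{as:gap} hold, $\alpha\in[0,1]$ and $\|\Ls{S}-\Ls{H}\|_2\le U_S$. With probability $1-O(n^{-2})$,
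\begin{equation}\label{eq:WWL}
\Err(\hat t,t)\le C\left[(1+\alpha)\left(\tau+\frac{\sqrt{\log n}}{n^{1/2}\tau^{5/4}}+\frac1{\cgap}\frac{\rho}{n\tau^{3/2}}\right)+\frac{U_S}{\cgap\tau}\right].
\end{equation}
\end{corollary}

The three statements are proved in Appendices~\ref{app:prop}--\ref{app:cor}.

\begin{remark}
If the last two terms of \eqref{eq:main} are negligible, then $\tau\asymp(\log n/n)^{2/5}$ gives an error of order $(\log n/n)^{2/5}$. The best order available from \eqref{eq:WWL} is $(\log n/n)^{2/9}$. The exponent $2/5$ agrees with that of \cite{GLV} at $d=1$. We do not claim that it is optimal for phase recovery.
\end{remark}

\section{Conclusion}

Phase recovery on a closed curve reduces to the spectrum of a circulant matrix, provided that the comparison is made between resolvents. The reduction relies on sorting and on uniform sampling, so it is specific to curves sampled uniformly in arc length. As in \cite{WWL}, the fluctuation of $S$ around $H$ enters through $U_S$, which we do not estimate.

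\appendix

\section{Assumptions, technical lemmas, and proofs}

Since $\Err(\hat t,t)\le\pi$, Theorem~\ref{thm:main} is trivial when $\eps$ exceeds a positive constant. We therefore assume throughout that $\eps\le\eps_0$, where $\eps_0\le1/3$ is sufficiently small. For matrices, $O(\cdot)$ refers to the operator norm and $\preceq$ is the positive semidefinite order.

\subsection{Model assumptions and standard tools}\label{app:assump}

\begin{assumption}\label{as:model}
The map $X:\reals/2\pi\ints\to\reals^p$ is injective and $C^2$, with $\|X'\|\equiv1$. The variables $t_i\sim\mathrm{Unif}[0,2\pi)$ and $e_i\sim N(0,\sigma^2I_p)$, $i\in[n]$, are mutually independent.
\end{assumption}

This is the model of \cite{WWL}, with $C^2$ in place of smooth. The next assumption appears only in Corollary~\ref{cor:WWL}. Here $\lambda_k^A$ is the $k$th smallest eigenvalue of $\Ls{A}$.

\begin{assumption}\label{as:gap}
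\emph{(i)} For some constants $\gamma_1,\gamma_2>0$, we have $\lambda_2^K\ge\gamma_1\tau$ and $\lambda_4^K\ge(\frac12+\gamma_2)\tau$. Put $\cgap=\min(\gamma_1,\gamma_2/2)$.
\emph{(ii)} The quantities $\tau$, $\sqrt{\log n}/(n^{1/2}\tau^{5/4})$ and $\rho/(n\tau^{3/2})$ tend to zero as $n\to\infty$.
\end{assumption}

The only property of the curve that we use is that, for some $\Lambda\ge1$,
\begin{equation}\label{eq:chord}
\max\{a/\Lambda,\ a-\Lambda a^3\}\le\|X(t+a)-X(t)\|\le a\qquad\text{for all $t$ and }0\le a\le\pi .
\end{equation}
The upper bound follows from unit speed. Projecting the chord on $X'(t)$ gives, with $\kappa=\max\|X''\|$,
\[
\|X(t+a)-X(t)\|\ge\int_0^a\Big(1-\tfrac12\|X'(t+u)-X'(t)\|^2\Big)\,du\ge a-\frac{\kappa^2a^3}{6}.
\]
This is at least $a/2$ for small $a$. For the other values of $a$, the chord is bounded below by injectivity and compactness. Hence \eqref{eq:chord} holds.

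We quote three facts.

\medskip\noindent\textbf{Bernstein's inequality} \cite[Section 2.8]{BLM}. If $N$ is binomial with mean $m$ and $x>0$, then $|N-m|\le\sqrt{2mx}+x$ with probability at least $1-2e^{-x}$.

\medskip\noindent\textbf{Poisson summation} \cite[Chapter 5]{SS}. For $\nu>0$ and $k\in\ints$,
\begin{equation}\label{eq:poisson}
\frac{2\pi}{n}\sum_{l\in\ints}\varphi_\nu(2\pi l/n)\,e^{2\pi\iu kl/n}=\sum_{q\in\ints}e^{-\nu(k-qn)^2/2}.
\end{equation}

\noindent\textbf{Davis--Kahan theorem} \cite[Theorem 2]{YWS}. Let $\Sigma$ and $\widehat\Sigma$ be real symmetric $n\times n$ matrices. Let $V,\widehat V\in\reals^{n\times2}$ consist of orthonormal eigenvectors for their respective second and third largest eigenvalues. If these two eigenvalues of $\Sigma$ are at distance at least $\gamma>0$ from its other $n-2$ eigenvalues, then $\|\widehat V-VQ\|_F\le4\|\widehat\Sigma-\Sigma\|_2/\gamma$ for some orthogonal $2\times2$ matrix $Q$.

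\subsection{From the random sample to the grid}\label{app:sample}

The first lemma says that differences of ranks track differences of phases. It is the only probabilistic step, and all later arguments take place on its event.

\begin{lemma}\label{lem:rank}
With probability at least $1-n^{-2}$, for all $i,j\in[n]$,
\[
\cd{(s_j-s_i)-(t_j-t_i)}\le C\delta\big(\sqrt\tau+\cd{t_j-t_i}\big).
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$ and condition on $t_i$ and $t_j$. After exchanging $i$ and $j$ if necessary, $t_j\equiv t_i+a$ modulo $2\pi$, where $a=\cd{t_j-t_i}$. The number $N$ of phases in the open arc $(t_i,t_i+a)$ is binomial with mean $(n-2)a/2\pi$, and $s_j-s_i\equiv2\pi(N+1)/n$. Apply Bernstein's inequality with $x=4\log n$, and note that $(\log n)/n=\delta^2\sqrt\tau$. With probability at least $1-2n^{-4}$,
\[
\Big|\frac{2\pi(N+1)}{n}-a\Big|\le C\Big(\sqrt{\frac{a\log n}{n}}+\frac{\log n}{n}\Big)
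=C\Big(\delta\sqrt{a\sqrt\tau}+\delta^2\sqrt\tau\Big)\le C\delta(\sqrt\tau+a).
\]
A union bound over the $\binom n2$ pairs finishes the proof.
\end{proof}

It follows that $K$ differs from the grid kernel by a small multiple of a wider grid kernel.

\begin{lemma}\label{lem:entry}
There is a constant $b\ge1$ such that $|K_{ij}-(G_\tau)_{ij}|\le C\eps\,(G_{b\tau})_{ij}$ for all $i,j\in[n]$.
\end{lemma}

\begin{proof}
Let $x$, $y$ and $z$ be the grid distance $\cd{s_i-s_j}$, the chord $\|X(t_i)-X(t_j)\|$ and the arc $\cd{t_i-t_j}$, each divided by $\sqrt\tau$. Lemma~\ref{lem:rank} and \eqref{eq:chord} give
\[
|x-z|\le C\delta(1+z),\qquad |y-z|\le\Lambda\tau z^3,\qquad z/\Lambda\le y\le z .
\]
As $\delta$ is small, $1+x$, $1+y$ and $1+z$ agree up to constant factors. Hence $|x-y|\le C\eps(1+x)^3$, and every $\xi$ between $x$ and $y$ satisfies $\xi\le C(1+x)$ and $\xi^2\ge cx^2-1$. By the mean value theorem,
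\[
\big|e^{-y^2/2}-e^{-x^2/2}\big|\le C\eps(1+x)^4e^{-cx^2/2}\le C\eps\,e^{-x^2/2b},\qquad b=\max(1,2/c).
\]
Multiplying by $\sqrt{2\pi}/(n\sqrt\tau)$ gives the claim.
\end{proof}

\subsection{The spectrum of the grid}\label{app:grid}

All grid kernels are diagonal in the discrete Fourier basis, with nearly Gaussian eigenvalues.

\begin{lemma}\label{lem:spec}
Let $\nu\ge\tau$. The vectors $(e^{\iu ks_j})_{j\in[n]}$, for integers $-n/2<k\le n/2$, form an orthogonal eigenbasis of $G_\nu$. Their eigenvalues are $e^{-\nu k^2/2}+O(\nu^2)$, uniformly in $k$.
\end{lemma}

\begin{proof}
Since $G_\nu$ is circulant after sorting, these vectors form an orthogonal eigenbasis, and the $k$th eigenvalue is the left side of \eqref{eq:poisson} restricted to $-n/2<l\le n/2$. The omitted terms contribute at most
\[
2\int_{\pi-2\pi/n}^\infty\varphi_\nu(u)\,du\le\int_\reals u^4\varphi_\nu(u)\,du=3\nu^2 .
\]
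On the right side of \eqref{eq:poisson}, use $|k-qn|\ge|q|n/2$ and $n^2\tau=\delta^{-4}\log^2n\ge32\log n\ge1$. The terms with $q\ne0$ then contribute at most $2\sum_{q\ge1}e^{-q^2n^2\tau/8}\le4n^{-4}\le4\tau^2$.
\end{proof}

Taking $k=0$ shows that the rows of $G_\nu$ have a common sum $1+O(\nu^2)$. So $\Delta(G_\nu)$ is diagonal in the same basis, with nonnegative eigenvalues
\[
\mu_k(\nu)=1-e^{-\nu k^2/2}+O(\nu^2),\qquad \mu_0(\nu)=0.
\]
This has two consequences. First, $1-w^b\le b(1-w)$ for $w\in[0,1]$, so $\mu_k(b\tau)\le b\mu_k(\tau)+C\tau^2$. Thus
\begin{equation}\label{eq:wide}
\Delta(G_{b\tau})\preceq C\big(\Delta(G_\tau)+\tau I\big).
\end{equation}
Second, $\mu_1(\tau)=\mu_{-1}(\tau)=\tau/2+O(\tau^2)$ and $\min_{|k|\ge2}\mu_k(\tau)=2\tau+O(\tau^2)$. The four largest eigenvalues of $R_0$ are therefore
\begin{equation}\label{eq:top}
1,\qquad \tfrac23+O(\tau),\qquad \tfrac23+O(\tau),\qquad \tfrac13+O(\tau).
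\end{equation}
Orthonormal eigenvectors for the middle two are the columns of the matrix $V\in\reals^{n\times2}$ with rows $\sqrt{2/n}\,(\cos s_i,\sin s_i)$.

\subsection{Proof of Proposition~\ref{prop:res}}\label{app:prop}

By \eqref{eq:H} and scale invariance, we may take $A=K+\beta I$ with $0\le\beta\le\sqrt{2\pi}\,\eps$. Summing the bound of Lemma~\ref{lem:entry} along each row gives $D_A=I+O(\eps)$. Hence $B=D_A^{-\alpha}AD_A^{-\alpha}$ has entries $B_{ij}=(1+O(\eps))A_{ij}$. Since $G_\tau\le\sqrt b\,G_{b\tau}$ entrywise, it follows that
\begin{equation}\label{eq:B}
D_B=I+O(\eps),\qquad |B_{ij}-(G_\tau)_{ij}|\le C\eps\,(G_{b\tau})_{ij}\quad(i\ne j).
\end{equation}
Put $M=\Delta(B)+\tau D_B$ and $M_0=\Delta(G_\tau)+\tau I$. The form \eqref{eq:form} involves only off-diagonal entries, so \eqref{eq:B} and \eqref{eq:wide} give
\[
\pm(M-M_0)\preceq C\eps\big(\Delta(G_{b\tau})+\tau I\big)\preceq\eta M_0
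\]
for some $\eta=O(\eps)$, which is at most $1/2$ when $\eps_0$ is small. Inversion reverses the order of positive definite matrices, so
\[
(1+\eta)^{-1}M_0^{-1}\preceq M^{-1}\preceq(1-\eta)^{-1}M_0^{-1}.
\]
As $\tau M_0^{-1}=R_0$ has norm one, this shows that $\tau M^{-1}=R_0+O(\eps)$. Finally, $\Ls{A}+\tau I=D_B^{-1/2}MD_B^{-1/2}$ by \eqref{eq:L}, and therefore
\[
R(\Ls{A})=D_B^{1/2}\,(\tau M^{-1})\,D_B^{1/2}=R_0+O(\eps),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

The resolvent identity
\[
R(\Ls{S})-R(\Ls{H})=\tau^{-1}R(\Ls{S})\,(\Ls{H}-\Ls{S})\,R(\Ls{H})
\]
and Proposition~\ref{prop:res} give $\|R(\Ls{S})-R_0\|_2\le C\eps+U_S/\tau$. By \eqref{eq:top}, the Davis--Kahan theorem applies to $\Sigma=R_0$ and $\widehat\Sigma=R(\Ls{S})$ with $\gamma=1/4$. For some orthogonal $Q$, it yields
\[
\|F-VQ\|_F\le16\,(C\eps+U_S/\tau).
\]
The rows of $VQ$ are $\sqrt{2/n}\,(\cos(rs_i+\theta),\sin(rs_i+\theta))$ for some $r\in\{-1,1\}$ and $\theta\in\reals$. If a ray from the origin makes an angle $\psi\in[0,\pi]$ with a unit vector, then its distance from that vector is $\sin(\min\{\psi,\pi/2\})\ge\psi/\pi$. Applying this to each row gives
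\[
\Big(\frac1n\sum_{i=1}^n\cd{\hat t_i-rs_i-\theta}^2\Big)^{1/2}\le\frac{\pi}{\sqrt2}\,\|F-VQ\|_F\le C(\eps+U_S/\tau).
\]
By Lemma~\ref{lem:rank}, $\cd{s_i-t_i-(s_1-t_1)}\le C\delta$ for every $i$. Replacing $s_i$ by $t_i$ and $\theta$ by $\theta+r(s_1-t_1)$ thus changes the left side by at most $C\delta\le C\eps$. This proves \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:WWL}}\label{app:cor}

Assumption~\ref{as:gap}(ii) implies that $\eps\le\eps_0$ for all large $n$. Proposition~\ref{prop:res}, \eqref{eq:top} and Weyl's inequality then give, for $A=K$ and $A=H$,
\begin{equation}\label{eq:gap}
\lambda_2^A,\ \lambda_3^A=\big(\tfrac12+O(\eps)\big)\tau,\qquad \lambda_4^A=\big(2+O(\eps)\big)\tau .
\end{equation}
In particular $\cgap\le\gamma_1\le\lambda_2^K/\tau\le1$. Since also $\tau\le1$, each term of \eqref{eq:main} is at most the corresponding term of \eqref{eq:WWL}. \qed

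\medskip
Equation \eqref{eq:gap} also shows that Assumption~\ref{as:gap}(i) is redundant. Whenever $\eps\le\eps_0$, it holds with $\gamma_1=1/3$ and $\gamma_2=1$, with probability at least $1-n^{-2}$.

\end{document}
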